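\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Mo}{M_{\rm o}}
\newcommand{\Mb}{M_{\rm b}}
\newcommand{\sa}{\sigma_{\rm a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nW}[1]{\|#1\|_{\mathbf{W}}}
\newcommand{\nb}[1]{\|#1\|_{\rm b}}
\newcommand{\no}[1]{\|#1\|_{\rm o}}
\newcommand{\Tr}{\operatorname{Tr}}

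\begin{document}

\title{Impact of irregular observation networks on the accuracy and conditioning of variational data assimilation with diffusion-modelled observation errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatially correlated observation errors can be represented in variational data assimilation by $\Mo$ steps of an implicit diffusion operator, discretised on a mesh whose nodes are the observation locations. On a uniform one-dimensional network, the preconditioned problem stays well conditioned under refinement if $\Mo$ does not exceed the order $\Mb$ of the background errors. One might expect the same of realistic networks, and might also expect an accurate covariance model to give an accurate analysis.

In this article, we prove that both expectations fail in two dimensions. We consider direct observations on a periodic domain and Gaussian errors of even orders $\Mo\ge2$ and $\Mb\ge4$. The networks become dense and are irregular in a precise sense, which includes independent, uniformly distributed locations. No convergent nearest-neighbour discretisation with area-like weights gives an asymptotically optimal analysis. If $\Mo\ge4$ then, for every such discretisation, the condition number diverges and the analysis is worse than a sufficiently accurate background. With linear finite elements and $\Mo\ge4$, smooth innovations are fitted up to a constant, as if the observations were exact, although the covariance error is $O(h^2)$ in the fill distance $h$. We then determine how to repair the finite-element model. On quasi-uniform irregular networks, adding white noise of spectral density $\eps$ restores optimality if and only if $h^4\ll\eps\ll1$. This condition is sufficient on all networks with $h\to0$. An observation-space preconditioner then gives a condition number that is bounded independently of the network and of the variance, length-scale and order of the observation errors.
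\end{abstract}

\section{Introduction}

Variational data assimilation estimates the state of the atmosphere or ocean by minimising a weighted sum of squared departures from a background state and from observations. The weights are the inverses of the background- and observation-error covariance matrices, $\mathbf B$ and $\bR$. The minimiser, or \emph{analysis}, is usually approximated with a limited number of conjugate gradient iterations preconditioned by $\mathbf B$ (B-PCG). For dense satellite and radar data, errors at neighbouring locations are correlated, and a model for $\bR$ is needed whose inverse is cheap to apply.

Implicit diffusion operators provide such a model. They generate Mat\'ern correlation functions, and their inverses are powers of a second-order differential operator \citep{Mirouze,Lindgren}. \citet{Guillet} adapted them to observation errors by using linear finite elements on a triangulation of the observation locations, so that each diffusion step couples only neighbouring observations. This construction has been applied to altimeter data in a global ocean system \citep{Goux25}.

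The effect of the covariances on the condition number of the preconditioned Hessian $\bS$ was studied by \citet{Haben} and \citet{Tabeart22}. For diffusion models on a uniform, periodic, one-dimensional network, \citet{Goux22} obtained the eigenvalues of $\bS$ explicitly. When every grid point is observed, their formula gives
\begin{equation}\label{eq:goux}
\kappa(\bS)\le1+\alpha\,\sup_{t\ge0}\frac{(1+L_{\rm o}^2t)^{\Mo}}{(1+L_{\rm b}^2t)^{\Mb}},
\end{equation}
where $(L_{\rm o},\Mo)$ and $(L_{\rm b},\Mb)$ are the length-scales and orders of the two models, and $\alpha$ does not depend on the resolution. The bound is finite exactly when $\Mo\le\Mb$. They concluded that the fidelity of $\bR$ may have to be traded against the convergence rate. They anticipated similar behaviour in higher dimensions, and left realistic networks and spatially varying diffusion tensors open. Later, \citet[Section~4.4]{Goux25} observed experimentally that a diffusion-modelled $\bR^{-1}$ can amplify rounding errors, or a small unmodelled uncorrelated error, enough to make the analysis worse than the background.

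In this article, we study dense networks on a two-dimensional periodic domain, with smooth anisotropic tensors and even orders $\Mo\ge2$ and $\Mb\ge4$. We show that the irregularity of the network is enough to spoil both the conditioning and the analysis. This happens in exact arithmetic, and when the observation errors have exactly the covariance that is being discretised. There are three main conclusions.
\begin{enumerate}
\item On irregular networks, no convergent nearest-neighbour scheme, as defined in Section~\ref{sec:schemes}, gives an asymptotically optimal analysis. If $\Mo\ge4$ then a scheme with discretisation error $O(\eta)$ has $\kappa(\bS)\ge c\,\eta^{2-\Mo}$, however large $\Mb$ is (Theorem~\ref{th:nogo}).
\item With finite elements on these networks and $\Mo\ge4$, the analysis \emph{locks} on to the observations (Theorem~\ref{th:lock}). If the networks are also quasi-uniform, stopping B-PCG after a fixed number of iterations does not restore optimality (Theorem~\ref{th:cg}).
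\item A vanishing white-noise component repairs the finite-element model on all dense networks. We find its exact admissible range on quasi-uniform irregular networks, and we give a preconditioner that works for $\Mo>\Mb$ as well as for $\Mo\le\Mb$ (Theorems~\ref{th:cure}--\ref{th:prec}).
\end{enumerate}

Several of the ingredients are known. Schemes on irregular grids can converge without being pointwise consistent \citep{Kreiss}. A consistent stencil for the planar Laplacian generically needs five neighbours \citep{Seibold}, and other desirable properties of mesh Laplacians are mutually incompatible \citep{Wardetzky}. We borrow the word `locking' from finite-element analysis \citep{Babuska}, and the semicontinuity arguments from $\Gamma$-convergence \citep{DalMaso}. Discretisation of the \emph{prior} in a Bayesian inverse problem has been studied with both negative \citep{Lassas} and positive \citep{Sanz} conclusions; here it is the Gaussian \emph{noise} model that is discretised, on a mesh that is refined with the data. Finally, adding a diagonal term to $\bR$ is an established reconditioning method \citep{Weston,Tabeart20}, and the idea of treating discretisation error as noise is developed by \citet{Kaipio}. Our contribution on this last point is to prove when such a term is necessary and how large it must be.

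Section~\ref{sec:problem} defines the assimilation problem, the networks and the covariance models. Section~\ref{sec:negative} contains the negative results and Section~\ref{sec:positive} the remedy. Conclusions are drawn in Section~\ref{sec:conclusions}. Three technical proofs are given in the appendices.

\section{The weighted least-squares problem}\label{sec:problem}

\subsection{Problem formulation}

The domain is the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T)$, $H^r$ for the Sobolev spaces, and $\preceq$ for the order on self-adjoint operators. The state is a function on $\mathbb T$, which corresponds to a model grid much finer than the network.

The background and observation errors $e_{\rm b}$ and $e_{\rm o}$ are independent, centred Gaussian fields with covariance operators $\cB$ and $\cR$. Given a smooth, symmetric positive-definite tensor $\ba(x)$, a constant $s>0$ and an even order $\Mo=2k\ge2$, we set
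\[
\cA=-\nabla\cdot(\ba\nabla),\qquad \cT=I+\cA,\qquad \cR=s\,\cT^{-\Mo},\qquad \no{u}^2=s^{-1}\|\cT^ku\|^2,
\]
with $\no u=\infty$ outside $H^{\Mo}$. The Mat\'ern case is $\ba=L_{\rm o}^2\bI$. We assume only that $\nb u=\|\cB^{-1/2}u\|$ has domain $H^{\Mb}$ and is equivalent to the norm of that space, for an even $\Mb\ge4$. This includes sums of diffusion covariances of order $\Mb$ with different smooth tensors. We will often use the fact that bounded subsets of $H^{\Mb}$ are relatively compact in $C^2$. The domain-averaged variances are $\sigma_{\rm b}^2=\Tr\cB$ and $\sigma_{\rm o}^2=\Tr\cR$. These assumptions are in force throughout.

The field is observed directly at $m$ distinct points, $\bH u=(u(x_i))_{i=1}^m$. The innovation vector is $\bH d$, where $d=e_{\rm o}-e_{\rm b}$. For any continuous $d$, the analysis increment $\cG d$ is the minimiser of
\begin{equation}\label{eq:J}
J(u)=\nb u^2+q(d-u),
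\end{equation}
where $q(w)=q(w,w)$ is the quadratic form in $\bH w$ defined by the modelled inverse covariance. The smallest eigenvalue of the preconditioned Hessian is one, so that
\begin{equation}\label{eq:kappa}
\kappa(\bS)=1+\sup_{u\ne0}\,q(u)/\nb u^2.
\end{equation}
If $d\in H^{\Mb}$, comparison with $u=d$ in \eqref{eq:J} gives
\begin{equation}\label{eq:apriori}
\nb{\cG d}^2+q(d-\cG d)\le\nb d^2.
\end{equation}

Following \citet{Goux22}, we measure accuracy by $\sa^2=\mathbb E\|e_{\rm b}+\cG d\|^2$, and write $\sa^{(\ell)}$ when $\cG d$ is replaced by the $\ell$-th B-PCG iterate started from zero. Give $H^{\Mb}\times H^{\Mo}$ the squared norm $\nb u^2+\no z^2$. Expanding $(e_{\rm b},e_{\rm o})$ in an orthonormal basis of this space shows that $\sa$ is the Hilbert--Schmidt norm of the map $\mathcal E(u,z)=u+\cG(z-u)$ into $L^2$. On the closed subspace $\mathcal N$ of pairs $(w,w)$, this map does not depend on $\cG$. Hence
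\begin{equation}\label{eq:excess}
\sa^2=\sigma_*^2+\big\|\mathcal E|_{\mathcal N^\perp}\big\|_{\rm HS}^2,\qquad\sigma_*^2=\Tr\mathcal P,\qquad\mathcal P=(\cB^{-1}+\cR^{-1})^{-1},
\end{equation}
where the sum is taken in the sense of quadratic forms. The operator $\mathcal P$ is the conditional covariance of $e_{\rm b}$ given the whole field $d$, so no estimator has an error below $\sigma_*$. We call the analysis \emph{asymptotically optimal} if $\sa\to\sigma_*$ as the network becomes dense. Theorem~\ref{th:cure} will show that this limit can be attained.

\subsection{Irregular observation networks}

We consider sequences of networks whose fill distance $h=\max_x\min_i|x-x_i|$ tends to zero. All limits refer to this sequence, and all estimates are for sufficiently small $h$. The index $m$ is usually omitted, and $c,C$ denote positive constants that do not depend on it. The networks are \emph{quasi-uniform} if distinct points are at least $ch$ apart, in which case $m\asymp h^{-2}$.

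Each network is given a Delaunay triangulation, with piecewise-linear basis functions $\phi_i$. We write $\cI v=\sum_iv_i\phi_i$ for $v\in\mathbb R^m$. Two nodes are \emph{neighbours} if they share an edge. For each node, we define a symmetric $2\times2$ matrix $\bD_i$ by requiring that
\begin{equation}\label{eq:D}
(\bD_i:\nabla^2p)\int\phi_i=\int\ba(x_i)\nabla(p-\cI\bH p)\cdot\nabla\phi_i
\end{equation}
for all polynomials $p$ of degree at most two (`quadratics'), in local coordinates. Here $\mathbf X:\mathbf Y=\Tr(\mathbf X\mathbf Y)$. The matrix $\bD_i$ is the leading truncation error of the finite-element method at $x_i$.

Fix $c_0>0$. We call node $i$ \emph{defective} if the following three conditions hold.
\begin{itemize}
\item[(D1)] Each triangle containing $x_i$ has diameter at most $m^{-1/2}/c_0$ and area at least $c_0/m$.
\item[(D2)] $\bD_i\succeq c_0\bI$.
\item[(D3)] Let $\zeta_j=m^{1/2}(x_j-x_i)$, where $j$ runs over $i$ and its neighbours. The linear map $p\mapsto\big((p(\zeta_j))_j,\ \ba(x_i):\nabla^2p\big)$ on quadratics has a right inverse of norm at most $1/c_0$, for the Euclidean norm $|p|$ of the coefficients.
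\end{itemize}
Condition (D3) says that the values on the stencil do not determine the diffusion term. The networks are \emph{irregular} if there is a $c_0$ such that, for every disc $U$, the number of defective nodes in $U$ is at least $c_Um$ for large $m$, with $c_U>0$. The next lemma shows that natural models of scattered data have this property.

\begin{lemma}\label{lm:examples}
The following networks are almost surely irregular:
\begin{itemize}
\item[(a)] $m$ independent, uniformly distributed points;
\item[(b)] a square grid from which points are removed independently, with any fixed probability in $(0,1)$;
\item[(c)] if $\ba$ is diagonal, a square grid whose points are displaced independently and uniformly within discs of radius $\delta$ times the spacing, for any fixed $0<\delta\le1/10$.
\end{itemize}
In cases (a) and (b), $h^2=O(m^{-1}\log m)$ almost surely. In case (c), the networks are quasi-uniform.
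\end{lemma}
\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

\subsection{Weighting matrices built from diffusion operators}\label{sec:schemes}

A discretisation of $\cT$ is specified by symmetric matrices $\bW\succ0$ and $\bK\succeq0$, through $\bT=\bI+\bW^{-1}\bK$. We give $\mathbb R^m$ the inner product $(v,z)_\bW=v^{\mathsf T}\bW z$. Adjoints, operator norms and covariances in observation space refer to this inner product. In particular, $\bT$ is self-adjoint and $\bT\succeq\bI$. We call $(\bW,\bK)$ a \emph{convergent nearest-neighbour scheme} if it satisfies the following conditions.
\begin{itemize}
\item[(S1)] The off-diagonal entries of $\bW$ and $\bK$ vanish except between neighbours, and the entries of $\bW$ are non-negative.
\item[(S2)] The row sums $\omega_i$ of $\bW$ behave like areas: $\sum_i\omega_if(x_i)\to\int f$ for continuous $f$, and $\omega_i\ge c/m$ at the nodes that satisfy (D1).
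\item[(S3)] There are positive numbers $\eta\to0$ such that $\nW{\bT^{-1}\bH f-\bH\cT^{-1}f}=O(\eta)$ for each smooth $f$.
\end{itemize}
The entries of $\bK$ may have any size or sign, and may depend on the whole network. The class is also closed under diagonal renormalisations that tend uniformly to the identity. Since edges have length at most $2h$, (S1) and (S2) imply
\begin{equation}\label{eq:quad}
\nW v^2\le\sum_i\omega_iv_i^2,\qquad(\bH f,\bH g)_\bW\to(f,g)\quad\text{for continuous }f,g.
\end{equation}
Induction on (S3) gives, for smooth $f$ and each integer $j\ge0$,
\begin{equation}\label{eq:iter}
\nW{\bT^{-j}\bH f-\bH\cT^{-j}f}=O(\eta).
\end{equation}

The covariance model and the observation term are
\begin{equation}\label{eq:R}
\bR_\eps=s\,\bT^{-\Mo}+\eps\bI,\qquad q(w,z)=(\bH w,\bR_\eps^{-1}\bH z)_\bW.
\end{equation}
The corresponding matrix of covariances between nodes is $\bR_\eps\bW^{-1}$. The usual diffusion model has $\eps=0$. A positive $\eps$, which may depend on the network, adds discrete white noise of spectral density $\eps$. Given $w$, put $v=\bR_0\bR_\eps^{-1}\bH w$ and $n=\sqrt\eps\,\bR_\eps^{-1}\bH w$. Then
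\begin{equation}\label{eq:split}
\bH w=v+\sqrt\eps\,n,\qquad q(w)=s^{-1}\nW{\bT^kv}^2+\nW n^2.
\end{equation}
We call $(v,n)$ the \emph{splitting} of $w$.

The \emph{finite-element scheme} of \citet{Guillet} has $\bK_{ij}=(\ba\nabla\phi_i,\nabla\phi_j)$. The matrix $\bW$ is either the mass matrix, with entries $(\phi_i,\phi_j)$, or its lumped form $\operatorname{diag}(\int\phi_i)$. Our results hold for both. Let $F_j=\bH\cT^{-j}$, so that the true covariance of $\bH e_{\rm o}$ is $\bR_{\rm t}=sF_kF_k^*$. The next lemma requires no assumption on the shapes of the triangles.

\begin{lemma}\label{lm:fe}
On any sequence of networks with $h\to0$, the finite-element scheme satisfies (S1)--(S3) with $\eta=h^2$, and $\|\bR_0-\bR_{\rm t}\|\le Ch^2$. Moreover, for each integer $j\ge1$,
\begin{gather}
\tfrac14\textstyle\sum_i\omega_iv_i^2\le\|\cI v\|^2\le\nW v^2,\label{eq:mass}\\
\|F_j-\bT^{-j}\cI^*\|\le Ch^2.\label{eq:fe}
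\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fe}.
\end{proof}

\section{Accuracy and conditioning on irregular networks}\label{sec:negative}

Lemma~\ref{lm:fe} shows that the covariance model is second-order accurate. The cost function, however, involves its inverse, which applies $\bT$ to sampled fields. We first show that a good analysis requires $\bT$ to reproduce $\cT$ at almost every node. We then show that this is impossible at defective nodes.

\subsection{Consistency required by the analysis}

We say that a sequence of vectors $v$ is \emph{consistent with} $w\in C^2$ if
\[
\nW{v-\bH w}+\nW{\bT v-\bH\cT w}\to0.
\]
With $\rho_i(v)=(\bK v)_i/\omega_i$, consistency implies
\begin{equation}\label{eq:nodal}
\sum_i\omega_i\,|\rho_i(v)-\cA w(x_i)|^2\to0.
\end{equation}
To see this, let $z=\bW^{-1}\bK v-\bH\cA w$, so that $\nW z\to0$. Inverting the matrix inequality in \eqref{eq:quad} gives $\sum_i\omega_i^{-1}(\bW z)_i^2\le\nW z^2$. Finally, $(\bW\bH\cA w)_i/\omega_i$ is an average of values of $\cA w$ within a distance $2h$ of $x_i$.

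\begin{lemma}\label{lm:var}
Consider any convergent nearest-neighbour scheme, and let $\varphi$ be smooth.
\begin{itemize}
\item[(a)] If the analysis is asymptotically optimal then $\eps\to0$, and there are functions $w_m\to\varphi$ in $C^2$ whose splittings have $v$ consistent with $\varphi$ and $\nW n\to0$.
\item[(b)] Let $\Mo\ge4$, $\eps\to0$, $d\in H^{\Mb}$ and $w_m=d-\cG d$. Every subsequence has a further subsequence on which $w_m\to w$ in $C^2$, with $\nb{d-w}\le\nb d$, and on which the splittings have $v$ consistent with $w$ and $\nW n\le\nb d$.
\item[(c)] If $\nW{v-\bH\varphi}=O(\eta)$ then
$\nW{\bT v-\bH\cT\varphi}^k\le C\eta^{k-1}\big(1+\nW{\bT^kv}\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $d=\varphi+\cB\cR^{-1}\varphi$ and $w_m=d-\cG d$. The pair $(-\cB\cR^{-1}\varphi,\varphi)$ belongs to $\mathcal N^\perp$, and $\mathcal E$ maps it to $\varphi-w_m$. By \eqref{eq:excess}, $w_m\to\varphi$ in $L^2$. By \eqref{eq:apriori}, the convergence also holds weakly in $H^{\Mb}$, and hence in $C^2$. The optimality condition for \eqref{eq:J} reads
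\begin{equation}\label{eq:EL}
q(w_m,z)=(\varphi-w_m,z)_{\rm b}+(\cR^{-1}\varphi,z),\qquad z\in H^{\Mb}.
\end{equation}
Taking $z=\varphi$ gives $q(w_m,\varphi)\to\no\varphi^2$. If $\eps\ge\eps_0>0$ on a subsequence, it would follow from \eqref{eq:quad} and \eqref{eq:R} that $\no\varphi^2\le\|\varphi\|^2/\eps_0$ for every smooth $\varphi$. This is false, so $\eps\to0$.

Taking $z=w_m$ in \eqref{eq:EL}, and using $(\varphi-w_m,w_m)_{\rm b}\le(\varphi-w_m,\varphi)_{\rm b}$, gives $\limsup q(w_m)\le\no\varphi^2$. By \eqref{eq:split}, $\bT^kv$ and $n$ are bounded and $\nW{v-\bH\varphi}\to0$. Equation~\eqref{eq:iter} then yields
\[
(\bT^kv,\bH\cT^k\varphi)_\bW=(v,\bH\cT^{2k}\varphi)_\bW+o(1)\to\|\cT^k\varphi\|^2.
\]
Expanding the square, we obtain
\[
s^{-1}\nW{\bT^kv-\bH\cT^k\varphi}^2+\nW n^2=q(w_m)-\no\varphi^2+o(1).
\]
Both terms on the left therefore tend to zero. Applying the contraction $\bT^{1-k}$ and using \eqref{eq:iter} proves consistency.

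(b) Equations \eqref{eq:apriori} and \eqref{eq:split} provide the subsequence, the bounds on $d-w$ and $n$, and the estimates $\nW{v-\bH w}\to0$ and $\nW{\bT^2v}\le\nW{\bT^kv}\le C$. For smooth $\psi$, put $e=v-\bT^{-2}\bH\cT^2\psi$. From $\nW{\bT e}^2\le\nW e\nW{\bT^2e}$, together with \eqref{eq:quad} and \eqref{eq:iter},
\[
\limsup\nW{\bT v-\bH\cT w}\le\|w-\psi\|^{1/2}\big(C+\|\cT^2\psi\|\big)^{1/2}+\|\cT(w-\psi)\|.
\]
The right-hand side tends to zero as $\psi\to w$ in $H^4$.

(c) Put $e=v-\bT^{-k}\bH\cT^k\varphi$. By \eqref{eq:iter}, $\nW e=O(\eta)$ and $\bT e=\bT v-\bH\cT\varphi+O(\eta)$. Also, $\nW{\bT^ke}\le\nW{\bT^kv}+C$. H\"older's inequality in an eigenbasis of $\bT$ gives $\nW{\bT e}^k\le\nW e^{k-1}\nW{\bT^ke}$, and the result follows.
\end{proof}

\subsection{An obstruction for all nearest-neighbour schemes}

The \emph{jet} of a function at a point is the vector in $\mathbb R^6$ formed by its derivatives of order at most two.

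\begin{lemma}\label{lm:jets}
Consider any convergent nearest-neighbour scheme on irregular networks. For $r=1,\dots,6$, suppose that $w_m^r\to w^r$ in $C^2$ and that $\bH w_m^r$ is consistent with $w^r$. Then the jets of $w^1,\dots,w^6$ are linearly dependent at every point.
\end{lemma}
\begin{proof}
Suppose otherwise. Then, for large $m$, the matrix of jets of the $w_m^r$ has a uniformly bounded inverse on some disc $U$. By (S2), the total weight of the defective nodes in $U$ is bounded below. By \eqref{eq:nodal}, we can therefore choose one such node $i$ for each $m$ so that
\begin{equation}\label{eq:goodnode}
\max_r|\rho_i(\bH w_m^r)-\cA w_m^r(x_i)|\to0.
\end{equation}
For a quadratic $p$, let $w[p]$ be the linear combination of the $w_m^r$ for which $\zeta\mapsto m\,w[p](x_i+m^{-1/2}\zeta)$ has Taylor polynomial $p$ at the origin. Its coefficients are bounded by $C|p|$. The Hessians of the $w_m^r$ are equicontinuous, and $|\nabla w[p](x_i)|\le Cm^{-1/2}|p|$. Hence, on the stencil of node $i$,
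\[
m\,w[p](x_j)=p(\zeta_j)+o(1)|p|,\qquad-\cA w[p](x_i)=\ba(x_i):\nabla^2p+o(1)|p|.
\]
The left-hand sides thus define a linear map of $p$ that differs by $o(1)$ from the one in (D3). It too has a bounded right inverse. We can therefore find a bounded $p$ such that $w[p]$ vanishes on the stencil and $\cA w[p](x_i)=1$. By (S1), $\rho_i(\bH w[p])=0$, which contradicts \eqref{eq:goodnode}.
\end{proof}

\begin{theorem}\label{th:nogo}
Consider any convergent nearest-neighbour scheme on irregular networks, with $\eps=0$.
\begin{itemize}
\item[(i)] For every even $\Mo\ge2$, we have $\liminf\sa>\sigma_*$.
\item[(ii)] If $\Mo\ge4$ then $\liminf\sa\ge c_1\sigma_{\rm o}$, where $c_1>0$ depends only on $\ba$, $\Mo$ and $\cB/\sigma_{\rm b}^2$. In particular, the analysis is eventually worse than the background if $\sigma_{\rm b}<c_1\sigma_{\rm o}$.
\item[(iii)] If $\Mo\ge4$ then $\kappa(\bS)\ge c\,\eta^{2-\Mo}$, which tends to infinity.
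\end{itemize}
\end{theorem}
\begin{proof}
Fix smooth functions $\varphi^1,\dots,\varphi^6$ whose jets are independent at some point. Since $\eps=0$, the splitting of any $w$ has $v=\bH w$. All hypotheses pass to subsequences.

(i) If $\sa\to\sigma_*$ on a subsequence, Lemma~\ref{lm:var}(a) applied to the $\varphi^r$ contradicts Lemma~\ref{lm:jets}.

(ii) Take a subsequence on which $\sa$ tends to its lower limit and Lemma~\ref{lm:var}(b) holds for each $d=\varphi^r$, with limits $w^r$. The jets of the $w^r$ are dependent by Lemma~\ref{lm:jets}. Hence, for some $r$, the function $u=\varphi^r-w^r=\lim\cG\varphi^r$ satisfies
\[
\|u\|_{C^2}\ge\delta,\qquad\nb u\le\max_j\nb{\varphi^j},
\]
where $\delta>0$ depends only on the $\varphi^j$. These two inequalities define a compact subset of $C^2$ that excludes zero and is unchanged when $\cB$ is rescaled. On this set, $\|u\|\ge c$. It remains to note that
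\[
\sa\ge\frac{\|\mathcal E(0,\varphi^r)\|}{\no{\varphi^r}}=s^{1/2}\frac{\|\cG\varphi^r\|}{\|\cT^k\varphi^r\|},\qquad s=\frac{\sigma_{\rm o}^2}{\Tr\cT^{-\Mo}}.
\]

(iii) Lemma~\ref{lm:jets} with $w_m^r=\varphi^r$ shows that $\liminf\max_r\nW{\bT\bH\varphi^r-\bH\cT\varphi^r}>0$. By Lemma~\ref{lm:var}(c), $\max_r\nW{\bT^k\bH\varphi^r}\ge c\,\eta^{1-k}$. The result follows from \eqref{eq:kappa} and \eqref{eq:split}.
\end{proof}

In contrast with \eqref{eq:goux}, the exponent in (iii) does not involve $\Mb$. The lower bound also grows as the discretisation becomes more accurate.

\subsection{Locking of the finite-element model}

For finite elements, consistency is possible only for constant functions.

\begin{lemma}\label{lm:rigid}
Consider the finite-element scheme on irregular networks. Suppose that $w_m\to w$ in $C^2$, that $v$ is consistent with $w$, and that $m\nW{\bH w_m-v}\to0$. Then $w$ is constant.
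\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of defective nodes and let $z=\bH w_m-v$. By (D1), the triangles around a node $i\in\mathcal D$ have angles bounded below. Thus $|\bK_{ij}|\le C$, the stencil of $i$ has bounded size, and each node belongs to a bounded number of such stencils. Also, $\omega_j\ge c/m$ on these stencils. Using \eqref{eq:mass},
\[
\sum_{i\in\mathcal D}\omega_i\rho_i(z)^2\le Cm^2\sum_j\omega_jz_j^2\le Cm^2\nW z^2\to0.
\]
Next, integration by parts gives
\[
(\bK\bH w_m)_i=\int\phi_i\,\cA w_m-\int\ba\nabla(w_m-\cI\bH w_m)\cdot\nabla\phi_i.
\]
In the last integral, replace $\ba$ by $\ba(x_i)$ and $w_m$ by its quadratic Taylor polynomial at $x_i$. By (D1) and the equicontinuity of the Hessians, the change is $o(1/m)$. Hence, uniformly on $\mathcal D$,
\[
\rho_i(\bH w_m)=\cA w(x_i)-\bD_i:\nabla^2w(x_i)+o(1).
\]
Comparing with \eqref{eq:nodal}, we find that
\begin{equation}\label{eq:defect}
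\frac1m\sum_{i\in\mathcal D}|\bD_i:\nabla^2w(x_i)|^2\to0.
\end{equation}
Suppose that $\nabla^2w(x)$ is semi-definite and non-zero at some $x$. By (D2), $|\bD_i:\nabla^2w(x)|\ge c_0|\Tr\nabla^2w(x)|>0$. The $\bD_i$ are bounded by (D1), so the terms of \eqref{eq:defect} are bounded below on a small disc around $x$. This contradicts irregularity.

At each point, therefore, either $\nabla^2w=0$ or $\det\nabla^2w<0$. We conclude with a classical device for planar elliptic equations. Parseval's identity gives $\int\det\nabla^2w=0$, so $\nabla^2w$ vanishes everywhere. A periodic function with this property is constant.
\end{proof}

\begin{theorem}\label{th:lock}
Consider the finite-element scheme on irregular networks, with $\Mo\ge4$. Suppose that $m^2\eps\to0$, as is the case if $\eps=0$. Then
\[
\sup_{\mathbb T}|\nabla(d-\cG d)|\to0\quad\text{for every }d\in H^{\Mb},\qquad\text{and}\qquad\liminf\sa^2\ge\sigma_{\rm o}^2-s.
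\]
\end{theorem}
\begin{proof}
In Lemma~\ref{lm:var}(b), we have $m\nW{\bH w_m-v}=m\sqrt\eps\,\nW n\to0$. By Lemma~\ref{lm:rigid}, every limit $w$ is constant, which proves the first statement. Let $\psi_0=1,\psi_1,\dots$ be orthonormal eigenfunctions of $\cR$, with eigenvalues $r_0=s,r_1,\dots$. For $j\ge1$, $\psi_j$ is smooth and has zero mean, so the first statement gives $\liminf\|\cG\psi_j\|\ge1$. Since
$\sa^2\ge\mathbb E\|\cG e_{\rm o}\|^2=\sum_jr_j\|\cG\psi_j\|^2$,
Fatou's lemma completes the proof.
\end{proof}

The constant $s$ is the variance of the spatial mean of $e_{\rm o}$. In the Mat\'ern case, $s/\sigma_{\rm o}^2\sim4\pi(\Mo-1)L_{\rm o}^2$ for small $L_{\rm o}$. The analysis then inherits almost all of the observation error, however accurate the background is.

The mechanism can be described simply. A field drawn from the discrete model carries a small imprint of the mesh, proportional to its second derivatives. The sampled true error carries no such imprint, so the analysis attributes it to the background. Experiments in which the errors are generated with the discrete operator itself cannot reveal this loss of accuracy, because their analysis is optimal by construction.

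We record two estimates for later use. Lemma~\ref{lm:rigid} with $w_m=\varphi$ and $v=\bH\varphi$ shows that, on irregular networks,
\begin{equation}\label{eq:tau}
\liminf\nW{\bT\bH\varphi-\bH\cT\varphi}>0\quad\text{for every smooth, non-constant }\varphi.
\end{equation}
On quasi-uniform networks, the Delaunay triangles are shape-regular, and the usual inverse inequality gives $\|\bT\|\le Ch^{-2}$. By \eqref{eq:fe}, $\bH u=\bT^{-1}\cI^*\cT u+O(h^2\|u\|_{H^2})$. Consequently, for every $\eps\ge0$,
\begin{equation}\label{eq:upper}
q(u)\le s^{-1}\nW{\bT^k\bH u}^2\le Ch^{4-2\Mo}\|u\|_{H^2}^2.
\end{equation}

Two common protections against overfitting are to inflate the observation-error variance and to stop the minimisation early. Theorem~\ref{th:lock} shows that a fixed inflation factor does not prevent locking at full convergence. The next result treats a fixed number of iterations.

\begin{theorem}\label{th:cg}
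Consider the finite-element scheme on quasi-uniform irregular networks, with $\Mo\ge4$ and $\eps=0$. Fix $\ell\ge1$ and $\upsilon>0$. The difference between the $\ell$-th B-PCG iterates computed with $\bR_0$ and with $\upsilon\bR_0$ tends to zero in $H^{\Mb}$, in probability. For both, $\liminf\sa^{(\ell)}>\sigma_*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cg}.
\end{proof}

\section{Reconditioning with a white-noise component}\label{sec:positive}

Throughout this section, we use the finite-element scheme.

\subsection{The admissible range of the white-noise level}

\begin{theorem}\label{th:cure}
On any sequence of networks with $h\to0$, suppose that $\eps\to0$ and $\eps/h^4\to\infty$. Then
\[
\sa\to\sigma_*\qquad\text{and}\qquad\kappa(\bS)\to\kappa_*=1+\sup_{u\ne0}\frac{\no u^2}{\nb u^2}.
\]
The limit $\kappa_*$ is finite if and only if $\Mo\le\Mb$.
\end{theorem}
\begin{proof}
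Taking adjoints in \eqref{eq:fe} gives $\|F_k^*v\|\le\nW{\bT^{-k}v}+Ch^2\nW v$. By the Cauchy--Schwarz inequality, for every $\eps>0$,
\begin{equation}\label{eq:dom}
\bR_{\rm t}\preceq(1+Ch^4/\eps)\,\bR_\eps,\qquad\text{or equivalently}\qquad q(u)\le(1+Ch^4/\eps)\no u^2.
\end{equation}
The two statements are equivalent because each bounds the norm of $s^{1/2}\bR_\eps^{-1/2}F_k$.

For a bound in the opposite direction, let $u_m\to u$ uniformly, these functions being continuous. For smooth $g$, \eqref{eq:quad} and \eqref{eq:iter} give
\[
q(u_m)\ge2(\bH u_m,\bH g)_\bW-(\bH g,\bR_\eps\bH g)_\bW\to2(u,g)-(g,\cR g).
\]
Taking the supremum over $g$ yields
\begin{equation}\label{eq:lsc}
\liminf q(u_m)\ge\no u^2.
\end{equation}
The limit of $\kappa(\bS)$ follows from \eqref{eq:kappa}, \eqref{eq:dom} and \eqref{eq:lsc}. It is finite exactly when $H^{\Mb}$ embeds in $H^{\Mo}$.

Let $\mathcal P_m$ be the analysis-error covariance that would result if $\bR_\eps$ were the true covariance, so that
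\[
(f,\mathcal P_mf)=\max_u\big\{2(f,u)-\nb u^2-q(u)\big\}\le(f,\cB f).
\]
The contribution of the observation errors to $\sa^2$ is linear and increasing in their covariance. Hence \eqref{eq:dom} gives $\sa^2\le(1+Ch^4/\eps)\Tr\mathcal P_m$. For fixed $f$, the maximisers above are bounded in $H^{\Mb}$. On any subsequence where they converge weakly, they also converge uniformly, and \eqref{eq:lsc} applies. Therefore
\[
\limsup\,(f,\mathcal P_mf)\le\max_u\big\{2(f,u)-\nb u^2-\no u^2\big\}=(f,\mathcal Pf).
\]
We sum over an orthonormal basis, using the summable bound $(f,\cB f)$, to obtain $\limsup\Tr\mathcal P_m\le\sigma_*^2$. Since $\sa\ge\sigma_*$, the proof is complete.
\end{proof}

For two Mat\'ern models, $\kappa_*$ has the form of the right-hand side of \eqref{eq:goux}, with $t$ running over the squared wavenumbers. The white-noise component thus recovers the behaviour found by \citet{Goux22}, without any regularity of the network. The next theorem shows that the scale $h^4$ is sharp, including for $\Mo=2$.

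\begin{theorem}\label{th:sharp}
On irregular networks, asymptotic optimality implies $\eps\to0$ and $m^2\eps\to\infty$. If the networks are also quasi-uniform then:
\begin{itemize}
\item[(i)] the analysis is asymptotically optimal if and only if $\eps\to0$ and $\eps/h^4\to\infty$;
\item[(ii)] if $\Mo\le\Mb$, or if $\eps=0$, then
\[
\kappa(\bS)\asymp1+\frac{h^4}{\eps+h^{2\Mo}}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the analysis is asymptotically optimal, and apply Lemma~\ref{lm:var}(a) with a non-constant $\varphi$. It gives $\eps\to0$ and $\nW{\bH w_m-v}=\sqrt\eps\,\nW n$ with $\nW n\to0$. If $m^2\eps$ were bounded on a subsequence, Lemma~\ref{lm:rigid} would force $\varphi$ to be constant. This proves the first statement. Together with Theorem~\ref{th:cure} and $m\asymp h^{-2}$, it also proves (i).

The upper bound in (ii) follows from \eqref{eq:upper} and \eqref{eq:dom}. The lower bound is immediate for $\Mo=2$. For $\Mo\ge4$, let $(v,n)$ be the splitting of a smooth, non-constant $\varphi$, and let $\delta>0$ be a small constant. If $\sqrt\eps\,\nW n\ge\delta h^2$ then $q(\varphi)\ge\delta^2h^4/\eps$. Otherwise, $\nW{v-\bH\varphi}\le\delta h^2$ and $\nW{\bT(v-\bH\varphi)}\le C\delta$. For small enough $\delta$, \eqref{eq:tau} then gives $\nW{\bT v-\bH\cT\varphi}\ge c$, and Lemma~\ref{lm:var}(c) gives $q(\varphi)\ge ch^{4-2\Mo}$. In both cases, $q(\varphi)\ge ch^4/(\eps+h^{2\Mo})$.
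\end{proof}

With a lumped mass matrix, the variance added at node $i$ is $\eps/\omega_i$. On a quasi-uniform network, the threshold therefore corresponds to an uncorrelated variance of order $h^2$ per observation.

\subsection{A preconditioner for all orders and length-scales}

Theorem~\ref{th:cure} leaves B-PCG ill-conditioned when $\Mo>\Mb$, or more generally when $\kappa_*$ is large. This is the regime in which \citet{Goux22} proposed to alter the parameters of $\bR$. To simplify their spectral analysis, they introduced a background diffusion operator discretised on the observation grid. Once the white-noise component is present, such an operator can serve as a preconditioner.

Let $\mathbf B_H$ be the covariance of $\bH e_{\rm b}$. In the dual formulation \citep{Courtier}, one solves
\begin{equation}\label{eq:dual}
(\mathbf B_H+\bR_\eps)\lambda=\bH d,
\end{equation}
and recovers the increment $u$ from $(u,z)_{\rm b}=(\lambda,\bH z)_\bW$ for all $z$. This correspondence satisfies $\nb u^2=(\lambda,\mathbf B_H\lambda)_\bW$.

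\begin{theorem}\label{th:prec}
There is a constant $C_0>1$, depending only on $\cB$ and $\ba$, with the following property. For every network with small enough $h$, every $\eps\ge h^4$ and every self-adjoint $\mathbf N\succeq0$,
\[
\kappa\big(\mathbf P^{-1}(\mathbf B_H+\mathbf N+\eps\bI)\big)\le C_0,\qquad\text{where}\quad\mathbf P=\bT^{-\Mb}+\mathbf N+\eps\bI
\]
and $\kappa$ is the ratio of the extreme eigenvalues. With $\mathbf N=\bR_0$, the root-mean-square analysis error after $\ell$ conjugate gradient iterations on \eqref{eq:dual}, started from zero and preconditioned by $\mathbf P$, is at most
\[
\sa+C\eps^{-1/2}\theta^\ell,\qquad\theta=\frac{\sqrt{C_0}-1}{\sqrt{C_0}+1}.
\]
\end{theorem}
\begin{proof}
Let $j=\Mb/2$. By elliptic regularity, $\nb u\asymp\|\cT^ju\|$, and hence
\[
(v,\mathbf B_Hv)_\bW^{1/2}=\sup_{u\ne0}\frac{(v,\bH u)_\bW}{\nb u}\asymp\|F_j^*v\|.
\]
By \eqref{eq:fe}, $\|F_j^*v\|$ differs from $\|\cI\bT^{-j}v\|$ by at most $Ch^2\nW v$. By \eqref{eq:quad} and \eqref{eq:mass}, $\|\cI\bT^{-j}v\|\asymp\nW{\bT^{-j}v}$. Since $\eps\ge h^4$, there are constants $c\le1\le C$ such that
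\[
c\,(\bT^{-\Mb}+\eps\bI)\preceq\mathbf B_H+\eps\bI\preceq C\,(\bT^{-\Mb}+\eps\bI).
\]
Adding $\mathbf N$ to both matrices preserves these inequalities, which proves the first statement. The standard error bound for conjugate gradients then gives, for the $\ell$-th increment $u_\ell$,
\[
\nb{u_\ell-\cG d}^2\le4\theta^{2\ell}\big(\bH d,(\mathbf B_H+\bR_\eps)^{-1}\bH d\big)_\bW\le4\theta^{2\ell}\eps^{-1}\nW{\bH d}^2.
\]
The pointwise variance of $d$ is bounded, so $\mathbb E\nW{\bH d}^2\le C$. The triangle inequality completes the proof.
\end{proof}

Under the hypotheses of Theorem~\ref{th:cure}, $O(\log(1/\eps))$ iterations therefore give an asymptotically optimal analysis, whichever of $\Mo$ and $\Mb$ is larger. Changing the variance, length-scale or order of the observation errors amounts to taking $\mathbf N=s'(\bI+t(\bT-\bI))^{-M}$ with $s',t>0$. This does not change $C_0$.

The inverses $\bR_\eps^{-1}$ and $\mathbf P^{-1}$ are not sparse, but they are rational functions of $\bT$. For example, with $\mathbf N=\bR_0$ and $M=\max(\Mb,\Mo)$,
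\[
\mathbf P^{-1}=\frac1\eps\prod_{r=1}^{M}\Big[\bI+\mu_r\big((1-\mu_r)\bW+\bK\big)^{-1}\bW\Big],
\]
where the $\mu_r$ are the roots of $\eps\mu^M+\mu^{M-\Mb}+s\mu^{M-\Mo}$, none of which lies in $[0,\infty)$. One application thus requires $M$ sparse solves of diffusion type, with complex shifts.

\section{Summary and conclusions}\label{sec:conclusions}

We have studied diffusion models of observation-error covariance on dense two-dimensional networks, for even orders $\Mo\ge2$ and $\Mb\ge4$. On irregular networks, convergence of the covariance model does not imply convergence to the optimal analysis. The failure affects every convergent nearest-neighbour scheme. For finite elements on quasi-uniform irregular networks, it takes two forms. With $\Mo=2$, the condition number stays bounded but the analysis remains suboptimal. With $\Mo\ge4$, the condition number grows like $h^{4-2\Mo}$ and the analysis locks on to the observations.

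On these networks, a white-noise component restores optimality exactly when $h^4\ll\eps\ll1$. Combined with the preconditioner of Theorem~\ref{th:prec}, it gives both an asymptotically optimal analysis and a bounded condition number on all dense networks. In this setting, there is no need to alter the estimated length-scale or order of the observation errors for the sake of convergence.

The results have several limitations. They are asymptotic, and we have not measured the constants or the size of the effect at operational resolutions. For the random networks of Lemma~\ref{lm:examples}(a) and (b), our necessary and sufficient conditions on $\eps$ differ by a factor of $(\log m)^2$. Theorem~\ref{th:nogo} does not exclude schemes with wider stencils. Coastlines, persistent data gaps and indirect observation operators are not covered, and would probably require a white-noise level that varies with the local mesh size.

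\appendix

\section{Proof of Lemma~\ref{lm:examples}}\label{app:examples}

Let $K_{ij}^0=\int\ba(x_i)\nabla\phi_j\cdot\nabla\phi_i$ and $z_j=x_j-x_i$. Integration by parts in \eqref{eq:D} gives
\begin{equation}\label{eq:Dformula}
\bD_i=-\frac{1}{2\int\phi_i}\sum_jK_{ij}^0\,z_jz_j^{\mathsf T}-\ba(x_i).
\end{equation}
This expression is invariant under dilation of the stencil. We exhibit two patterns that make their central node defective, and abbreviate $\ba(x_i)$ to $\ba$.

\emph{Three neighbours.} Let the node be the centre of an equilateral triangle of circumradius one and area $A$. Then $\int\phi_i=A/3$ and $K_{ii}^0=2A\Tr\ba$. The row $K_{i\cdot}^0$ annihilates affine functions, so $K_{ij}^0=-K_{ii}^0/3$ for each neighbour. Since $\sum_jz_jz_j^{\mathsf T}=\frac32\bI$,
\[
\bD_i=\tfrac32(\Tr\ba)\bI-\ba\succ0.
\]
Now stretch the triangle slightly along one coordinate axis, so that $\bD_i$ remains positive definite. The four point evaluations are independent on quadratics. Up to a factor, their only combination that annihilates affine functions is
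\[
\sum_j\big(p(z_j)-p(0)\big)=\tfrac12\boldsymbol\Sigma:\nabla^2p,\qquad\boldsymbol\Sigma=\sum_jz_jz_j^{\mathsf T}.
\]
The map in (D3) is therefore onto unless $\ba$ is proportional to $\boldsymbol\Sigma$. The two choices of axis give non-proportional matrices $\boldsymbol\Sigma$, so at least one choice works at each $x$.

\emph{Four neighbours.} Let $\ba$ be diagonal, and let the neighbours be $(\pm1,0)$ and $(0,\pm1)$. Then $\int\phi_i=2/3$, and the off-diagonal entries are $-a_{11}$ and $-a_{22}$ respectively. Equation~\eqref{eq:Dformula} gives $\bD_i=\ba/2$. Replace $(0,\pm1)$ by $\pm(\tau,1)$, with $\tau\ne0$ small. The quadratics that vanish at the five points are the multiples of $p(y)=y_2(y_1-\tau y_2)$, and $\ba:\nabla^2p=-2\tau a_{22}\ne0$. The map in (D3) is again onto.

These properties persist under small displacements of the points. By compactness of $\mathbb T$, the permitted displacement and the constant $c_0$ can be chosen independently of $x$. A pattern forms the Delaunay stencil of its central node whenever the closed circumdiscs of its triangles contain no other point of the network.

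In case (a), place at least $cm$ disjoint discs of radius $3m^{-1/2}$ in $U$. With probability bounded below, such a disc contains exactly four points, close to a suitable three-neighbour pattern of radius $m^{-1/2}$ at its centre. Moving one point changes the number of successful discs by at most two. By the bounded-differences inequality, this number is at least $c'm$ with probability at least $1-e^{-c''m}$.

In case (b), dilate the same patterns to a large fixed multiple of the grid spacing and round their vertices to the grid. The event that exactly these four points survive in a surrounding disc has a fixed positive probability. These events are independent for disjoint discs, and $m$ is asymptotically proportional to the size of the grid.

In case (c), take a $3\times3$ block with unit spacing. Move the four axial neighbours of its centre inwards by $\delta/2$, and tilt the vertical pair very slightly. The circumdiscs of the four central triangles then exclude all other nodes. A neighbourhood of this configuration has a fixed positive probability, independently for disjoint blocks.

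Hoeffding's inequality gives the same exponential estimate in cases (b) and (c). The Borel--Cantelli lemma, applied to a countable base of discs $U$, proves irregularity. In cases (a) and (b), a union bound shows that every square in a partition into squares of area about $Cm^{-1}\log m$ is eventually occupied, which gives the bound on $h$. Quasi-uniformity in case (c) is immediate. \qed

\section{Proof of Lemma~\ref{lm:fe}}\label{app:fe}

We use Theorem~1.1 of \citet{KT}. On any triangle with diameter $\ell_0$ and circumradius $r_0$, the linear interpolation error of $u\in H^2$ has $L^2$ norm at most $C\ell_0^2|u|_{H^2}$ and $H^1$ seminorm at most $Cr_0|u|_{H^2}$, where $C$ is an absolute constant. Delaunay circumdiscs are empty, so $r_0\le h$ and $\ell_0\le2h$. Hence
\begin{equation}\label{eq:interp}
\|u-\cI\bH u\|+h\|\nabla(u-\cI\bH u)\|\le Ch^2\|u\|_{H^2}.
\end{equation}
On a triangle of area $A$, the exact and lumped mass forms are $\frac A{12}\big(\sum v_i^2+(\sum v_i)^2\big)$ and $\frac A3\sum v_i^2$. Their difference is $\frac A{12}\sum_{i<j}(v_i-v_j)^2$. This proves \eqref{eq:mass} and
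\begin{equation}\label{eq:lump}
|(v,z)_\bW-(\cI v,\cI z)|\le Ch^2\|\nabla\cI v\|\,\|\nabla\cI z\|.
\end{equation}
We also have $(\bT z,z)_\bW\ge c\,(\nW z^2+\|\cI z\|_{H^1}^2)$.

Let $u=\cT^{-1}f$, and let $\cI v$ be its Galerkin approximation with exact integration. Since $\|u\|_{H^2}\le C\|f\|$, C\'ea's lemma and the Aubin--Nitsche duality argument, combined with \eqref{eq:interp}, give $\|u-\cI v\|\le Ch^2\|f\|$ and $\|\cI v\|_{H^1}\le C\|f\|$. Thus $\nW{\bH u-v}\le2\|\cI\bH u-\cI v\|\le Ch^2\|f\|$. For $z=\bT^{-1}\cI^*f-v$, the Galerkin equations and \eqref{eq:lump} give
\[
(\bT z,z)_\bW=(\cI v,\cI z)-(v,z)_\bW\le Ch^2\|f\|\,\|\nabla\cI z\|.
\]
Hence $\nW z\le Ch^2\|f\|$, which proves \eqref{eq:fe} for $j=1$.

Next, let $g\in H^2$ and $z=\bT^{-1}(\bH g-\cI^*g)$. By \eqref{eq:interp} and \eqref{eq:lump},
\[
(\bT z,z)_\bW=(\bH g,z)_\bW-(g,\cI z)\le Ch^2\|g\|_{H^2}\|\cI z\|_{H^1}.
\]
Together with the case $j=1$, this gives
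\begin{equation}\label{eq:S3}
\nW{\bT^{-1}\bH g-\bH\cT^{-1}g}\le Ch^2\|g\|_{H^2},
\end{equation}
which is (S3). Conditions (S1) and (S2) are immediate, since $\omega_i=\int\phi_i$. With $g=\cT^{-j}f$,
\[
\bT^{-j-1}\cI^*f-F_{j+1}f=\bT^{-1}(\bT^{-j}\cI^*f-F_jf)+(\bT^{-1}\bH g-\bH\cT^{-1}g),
\]
so \eqref{eq:fe} follows from \eqref{eq:S3} by induction. Finally, \eqref{eq:fe} and \eqref{eq:lump} give
\[
\|F_k^*v\|^2=\|\cI\bT^{-k}v\|^2+O(h^2)\nW v^2=\nW{\bT^{-k}v}^2+O(h^2)\nW v^2,
\]
which is the bound on $\bR_0-\bR_{\rm t}$. \qed

\section{Proof of Theorem~\ref{th:cg}}\label{app:cg}

By \eqref{eq:upper}, the forms $q_m=h^{2\Mo-4}q$ are uniformly bounded on $H^2$. Any subsequence therefore has a further subsequence on which they converge pointwise to a bounded, non-negative form $\bar q$ on $H^2$. It suffices to argue on such a subsequence. By \eqref{eq:tau} and Lemma~\ref{lm:var}(c), $\bar q(\varphi)>0$ for every smooth, non-constant $\varphi$.

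Define $Z_m,Z:H^2\to H^{\Mb}$ by $(Z_mu,z)_{\rm b}=q_m(u,z)$ and $(Zu,z)_{\rm b}=\bar q(u,z)$. These operators are uniformly bounded. The unit ball of $H^{\Mb}$ is compact in $H^2$, so $Z_mu\to Zu$ in $H^{\Mb}$, and the same holds for their powers. On $H^{\Mb}$, the operator $Z$ is compact, self-adjoint and non-negative. It has infinite rank because $\bar q$ is definite on smooth functions of zero mean.

The $\ell$-th B-PCG iterate minimises
\begin{equation}\label{eq:krylov}
h^{2\Mo-4}\nb u^2+q_m(d-u)\qquad\text{over}\quad\operatorname{span}\{Z_md,\dots,Z_m^\ell d\}.
\end{equation}
Since $\Mb,\Mo\ge4$, both error fields have finite second moments in $H^2$. Consider the continuous homogeneous polynomial
\[
\Delta(d)=\det\big[\bar q(Z^id,Z^jd)\big]_{i,j=1}^\ell.
\]
It is non-zero at a sum $d_0$ of $\ell$ eigenvectors of $Z$ with distinct positive eigenvalues, by the Vandermonde formula. It therefore has finitely many zeros on each line parallel to $d_0$. The vector $d_0\in H^{\Mb}$ belongs to the Cameron--Martin space of $d$, so the conditional laws of $d$ on these lines have densities. Hence $\Delta(d)\ne0$ almost surely.

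We can now pass to the limit in the normal equations of \eqref{eq:krylov}. Almost surely, the iterates converge in $H^{\Mb}$ to the $\bar q$-orthogonal projection $\bar u$ of $d$ on to $\operatorname{span}\{Zd,\dots,Z^\ell d\}$. In particular,
\begin{equation}\label{eq:orth}
\bar q(\bar u,d-\bar u)=0.
\end{equation}
Replacing $\bR_0$ by $\upsilon\bR_0$ divides $\bar q$ and $Z$ by $\upsilon$, and leaves $\bar u$ unchanged. This proves the first statement.

For the second, suppose that $\sa^{(\ell)}\to\sigma_*$ on the subsequence. By Fatou's lemma, $\xi=e_{\rm b}+\bar u$ satisfies $\mathbb E\|\xi\|^2\le\sigma_*^2$. Since $\bar u$ is a function of $d$, it must equal $-\mathbb E[e_{\rm b}\mid d]$. Then $\xi$ is a centred Gaussian field, independent of $d$, with covariance $\mathcal P$. Write $e_{\rm b}=\xi-\bar u$ and $e_{\rm o}=\xi+(d-\bar u)$. The independence of $e_{\rm b}$ and $e_{\rm o}$, together with \eqref{eq:orth}, gives
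\[
0=\mathbb E\,\bar q(e_{\rm b},e_{\rm o})=\mathbb E\,\bar q(\xi)-\mathbb E\,\bar q(\bar u,d-\bar u)=\mathbb E\,\bar q(\xi).
\]
The Cameron--Martin space of $\xi$ contains all smooth functions, so its law has full support in $H^2$. The form $\bar q$ is continuous, non-negative and not identically zero. Hence $\mathbb E\,\bar q(\xi)>0$, which is a contradiction. \qed

\end{document}
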